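# Minimizers and stationary points of or-constrained optimization problems with random signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program with $q$ or-constraints splits into $2^q$ branches. We ask how much of this complexity remains when the direction of each inequality in the or-constraints is chosen by a fair coin. First, we prove for arbitrary continuous data that the sign pattern of the global minimizer stochastically dominates a uniformly random pattern. This bound is sharp. For regular convex data and almost all choices of signs, it implies that $1.62^q$ random convex subproblems suffice to find the global minimizer. Second, for such data, the mean numbers of local minimizers, of weakly stationary points, and of local minimizers of the usual slack reformulations are exactly $(5/4)^q$, $(3/2)^q$, and $(7/4)^q$. Third, we show that the first two means can be far from typical. The weakly stationary point can be unique for half of all choices of signs, and the constant $1/2$ is asymptotically optimal.

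**MSC:** 60C05, 90C26, 90C30, 90C33

## 1 Introduction

We study the family of or-constrained programs

$$
\begin{aligned}
f(x)&\to\min\\
x&\in Y\\
\sigma_{l1}G_l(x)\le0\ \lor\ \sigma_{l2}H_l(x)&\le0\qquad l\in\mathcal Q:=\{1,\dots,q\},
\end{aligned}
\tag{MPOC$(\sigma)$}
$$

where $Y:=\{x\in\mathbb R^n\mid g(x)\le0,\ h(x)=0\}$ collects finitely many standard constraints. The data $f,g,h,G,H$ are fixed. The *orientation* $\sigma$ ranges over all $4^q$ choices of signs $\sigma_{l1},\sigma_{l2}\in\{\pm1\}$, and probabilities refer to the uniform distribution of $\sigma$. By conditioning, our general bounds extend to any random data whose distribution is invariant under these sign changes.

Selecting one inequality from each or-constraint yields one of $2^q$ *branches*. In his comparison of solution methods, Mehlitz (2019, Section 6.2.3) takes the $2^{121}$ convex branches of a discretized control problem as an indication of a huge number of local minimizers, and he solves a coarser instance by enumerating all $2^{17}$ branches. He also shows by examples that some of his methods can stop at points which are only weakly stationary, while others introduce artificial local minimizers. This raises a quantitative question. *How many branches matter, and how many points of each kind are there?*

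We give three answers.

- The global minimizer satisfies both inequalities in at least about a quarter of the or-constraints. More precisely, its whole sign pattern dominates a vector of independent uniform variables (Theorem 3.1). Neither convexity nor a constraint qualification is needed. Hence, for almost all orientations, about $2^{3q/4}$ random branches suffice to meet a global minimizer. For regular convex data, $1.62^q$ random subproblems suffice.
- For regular convex data, the mean numbers in the table below do not depend on the data (Theorems 4.1 and 4.3).
- The first two means need not be typical. The largest possible fraction of orientations with a unique weakly stationary point is $1/2+O(1/q)$. For fixed $k$, the smallest possible probability of having order $q^k$ such points decays exponentially in $k$ (Theorems 5.1 and 5.3). In contrast, artificial minimizers are exponentially numerous for almost all orientations of every regular instance.

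| Points counted | Mean number |
|---|---|
| local minimizers (equivalently, M- or S-stationary points) | $(5/4)^q$ |
| W-stationary points | $(3/2)^q$ |
| $x$-components of local minimizers of the switching or complementarity reformulation | $(7/4)^q$ |

Random orientations form the classical sign-invariant model of linear programming, see Adler and Berenguer (1981), May and Smith (1982), and Todd (1986). Distribution-free counting by sign changes goes back at least to Wendel (1962), and Section 4 adapts this idea. The correspondence between active sets and sign vectors on a single convex branch is known from unique sink orientations, see Stickney and Watson (1978) and Gärtner and Schurr (2006). Random signs have recently been used to beat exhaustive search for Boolean constraint satisfaction problems (arXiv:2612.10895).

Critical point theory for or-constraints is due to Jongen, Rückmann, and Stein (1997); see Shikhman (2024) and Lämmel and Shikhman (2026) for recent developments. It relates the numbers of stationary points of different indices but does not determine them. We are not aware of earlier distribution-free results for this problem class.

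Section 2 fixes the notation and describes the stationary points of regular programs. Section 3 treats global minimizers, and Section 4 computes the three means. In Section 5, we determine how few stationary points a typical orientation can have. Section 6 states the limits of our results.

## 2 Notation and preliminaries

### 2.1 Basic notation

Set $\mathcal J:=\mathcal Q\times\{1,2\}$, $c_{l1}:=G_l$, and $c_{l2}:=H_l$. The indices $(l,1)$ and $(l,2)$ are *partners*. For $I\subset\mathcal J$, let $T(I)$ be the set of those $l$ for which $I$ contains at least one of the two partners, and $B(I)$ the set of those for which it contains both. We write $E:=\{\pm1\}^2$ and $\sigma_l:=(\sigma_{l1},\sigma_{l2})\in E$. Products in $E$ are taken componentwise.

Throughout, all data are continuous, and the sublevel sets of $f$ in $Y$ are bounded. We order $Y$ lexicographically by $(f(x),x_1,\dots,x_n)$ and denote this order by $\preceq$. Every nonempty closed subset of $Y$ has a least element, which minimizes $f$ on that subset.

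We use the inequality of Hoeffding (1963). If $X$ is a sum of $q$ independent variables, each ranging in an interval of length $L$, then each of the events $X\ge\mathbb EX+\varepsilon q$ and $X\le\mathbb EX-\varepsilon q$ has probability at most $e^{-2\varepsilon^2q/L^2}$.

### 2.2 Preliminaries from or-constrained programming

For $\tau\in\{1,2\}^q$, put $\mathcal J_\tau:=\{(l,\tau_l)\mid l\in\mathcal Q\}$. The associated branch is

$$X(\sigma,\tau):=\{x\in Y\mid \sigma_ic_i(x)\le0\ \ (i\in\mathcal J_\tau)\}.$$

For differentiable data, a feasible point $x$ of MPOC$(\sigma)$ is *W-stationary* if

$$0=\nabla f(x)+g'(x)^\top\lambda+h'(x)^\top\rho+\sum_{i\in\mathcal J}\eta_i\sigma_i\nabla c_i(x)$$

holds with $\lambda\ge0$, $\lambda\cdot g(x)=0$, and $\eta\ge0$. Here, $\eta_i>0$ is permitted only if $c_i(x)=0$ and the partner $i'$ of $i$ satisfies $\sigma_{i'}c_{i'}(x)\ge0$.

An index $l$ is *biactive* if $G_l(x)=H_l(x)=0$. The point is *M-stationary* if the multipliers can be chosen with $\eta_{l1}\eta_{l2}=0$ for all biactive $l$. It is *S-stationary* if they can be chosen with $\eta_{l1}=\eta_{l2}=0$ for all such $l$.

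For $t\ge0$, we denote by MPOC$(\sigma,t)$ the problem of minimizing $f$ on $Y$ subject to

$$\sigma_{l1}G_l(x)\le0\ \lor\ \sigma_{l2}H_l(x)\le0\ \lor\ |G_l(x)H_l(x)|\le t\qquad l\in\mathcal Q.$$

This describes the common feasible set of the two Scholtes-type relaxations in Mehlitz (2019, Section 5). For $t=0$, we recover MPOC$(\sigma)$.

### 2.3 Sign patterns and regular data

A *signature* assigns to each $x\in Y$ a vector $s(x)\in\{\pm1\}^{\mathcal J}$ with $s_i(x)c_i(x)\ge0$ for all $i$. There is freedom only at zeros of $c_i$. Define $\delta\colon E\to\{0,1,2,3\}$ by

$$\delta(+,+)=0,\qquad\delta(+,-)=1,\qquad\delta(-,+)=2,\qquad\delta(-,-)=3.$$

The *sign pattern* of $x$ under $\sigma$ is the vector $d(\sigma,x)$ with entries

$$d_l(\sigma,x):=\delta(\sigma_ls_l(x)).$$

For fixed $x$, the map $\sigma\mapsto d(\sigma,x)$ is a bijection from $E^q$ onto $\{0,1,2,3\}^q$.

For $I\subset\mathcal J$, consider the following program, which does not involve $\sigma$:

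$$f(x)\to\min,\qquad x\in Y,\qquad c_i(x)=0\quad(i\in I).\tag{P$(I)$}$$

**Definition 2.1.** The data are *regular* if $f$ is strongly convex and continuously differentiable, $g,h,G,H$ are affine, P$(\mathcal J)$ is feasible, and the solution $x^I$ of each P$(I)$ has the following properties.

1. The gradients of the constraints of P$(I)$ which are active at $x^I$ are linearly independent.
2. We have $c_i(x^I)\ne0$ for $i\notin I$.
3. For $i\in I$, the multiplier $\mu^I_i$ of $c_i$ in the Lagrangian $f+\lambda\cdot g+\rho\cdot h+\sum_{i\in I}\mu_ic_i$ is nonzero.

For regular data, the points $x^I$ are distinct by property 2. We then always use a signature with $s_i(x^I)=\operatorname{sgn}\mu_i^I$ for $i\in I$.

The next lemma shows that regularity is generic. It covers the discretized control problem mentioned in Section 1, where the $c_i$ are, up to sign, distinct coordinates.

**Lemma 2.2.** *Let $f$ be strongly convex and twice continuously differentiable, let $g,h,G,H$ be affine, and let* P$(\mathcal J)$ *be feasible. Suppose that at each point of $Y$, the vanishing components of $g,h,c$ have linearly independent gradients. Then the objective $f(x)+v\cdot x$ yields regular data for almost every $v\in\mathbb R^n$.*

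*Proof.* Property 1 is assumed. If $\mu_i^I=0$, then $x^I=x^{I\setminus\{i\}}$, so property 2 fails for $I\setminus\{i\}$. Thus, it suffices to consider the case $c_i(x^I)=0$ with $i\notin I$.

Let $r$ be the number of active constraints of P$(I)$ at $x^I$, and let $V$ be the span of their gradients. These constraints and $c_i$ vanish simultaneously on an affine space $L$ of dimension $n-r-1$, and $-v\in\nabla f(L)+V$. This set is a continuously differentiable image of an $(n-1)$-dimensional space and hence null. Only finitely many such sets occur. ∎

**Lemma 2.3.** *For regular data, the W-stationary points of* MPOC$(\sigma)$ *are exactly the points $x^I$ with*

$$\{l\in\mathcal Q\mid d_l(\sigma,x^I)=0\}=T(I).\tag{1}$$

*The local minimizers, the M-stationary points, and the S-stationary points coincide. They are the points $x^I$ which satisfy* (1) *and $B(I)=\varnothing$.*

*Proof.* Let $x$ be W-stationary and put $I:=\{i\mid\eta_i>0\}$. Then $x$ is a KKT point of the convex program P$(I)$. Hence $x=x^I$, and $\mu_i^I=\sigma_i\eta_i$ gives $\sigma_is_i(x)=1$ for $i\in I$. If the partner $i'$ of some $i\in I$ is not in $I$, then $\sigma_{i'}c_{i'}(x)$ is nonnegative and, by property 2, positive. Thus, $d_l=0$ for $l\in T(I)$. For $l\notin T(I)$, neither function vanishes, and feasibility means $d_l\ne0$. This proves (1).

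Conversely, (1) makes $x^I$ feasible and W-stationary with $\eta_i=|\mu_i^I|$ on $I$ and $\eta_i=0$ elsewhere.

By properties 1 and 2, these multipliers are unique, and the biactive set is $B(I)$. So M- and S-stationarity are both equivalent to $B(I)=\varnothing$. In that case, the feasible set agrees near $x^I$ with the convex set $\{x\in Y\mid\sigma_ic_i(x)\le0\ (i\in I)\}$, on which $x^I$ is a KKT point. Hence $x^I$ is a local minimizer.

Finally, let $x$ be a local minimizer. From each or-constraint in which neither inequality is strict at $x$, select one inequality that holds with equality. Points of $Y$ near $x$ which satisfy the selected inequalities are feasible. These constraints are affine, so the KKT conditions hold for them. This gives M-stationarity. ∎

## 3 The sign pattern of the global minimizer

### 3.1 Arbitrary data

Fix $t\ge0$ and any signature. Let $\Omega\subset E^q$ be the set of orientations for which MPOC$(\sigma,t)$ is feasible. For $\sigma\in\Omega$, let $x^*(\sigma)$ be the $\preceq$-least feasible point, and put $d^*(\sigma):=d(\sigma,x^*(\sigma))$.

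A set $D\subset\{0,1,2,3\}^q$ is a *down-set* if $d\in D$ and $0\le d'\le d$ imply $d'\in D$ for integer vectors $d'$.

**Theorem 3.1.** *For every down-set $D$, we have*

$$|\{\sigma\in\Omega\mid d^*(\sigma)\in D\}|\le|D|.\tag{2}$$

*In particular, if $\Omega=E^q$, then $d^*(\sigma)$ stochastically dominates the uniform distribution on $\{0,1,2,3\}^q$. Moreover, the map $x^*$ takes at most $2^q$ different values.*

Changing one sign can move the minimizer arbitrarily far, so the entries of $d^*$ need not be independent. We handle them simultaneously with the triangular criterion for linear independence. This is a standard tool in extremal combinatorics; see Alon (1985) and Balogh et al. (2012) for related arguments on product sets.

*Proof.* Choose an injection $\iota\colon E\to\mathbb R$. We evaluate polynomials in $u_1,\dots,u_q$ at an orientation $\sigma'$ by setting $u_l=\iota(\sigma'_l)$. For $\sigma\in\Omega$ and $x:=x^*(\sigma)$, define

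$$P_\sigma(u):=\prod_{l\in\mathcal Q}\ \prod_{\substack{e\in E\\ \delta(e\,s_l(x))<d_l^*(\sigma)}}\bigl(u_l-\iota(e)\bigr).$$

This polynomial has degree $d_l^*(\sigma)$ in $u_l$, and

$$P_\sigma(\sigma')\ne0\iff d(\sigma',x)\ge d(\sigma,x).\tag{3}$$

In particular, $P_\sigma(\sigma)\ne0$.

Sort $\Omega$ increasingly by $x^*(\sigma)$ with respect to $\preceq$. Sort orientations with the same minimizer decreasingly by $\sum_ld_l^*(\sigma)$, and break remaining ties arbitrarily. We claim that $\sigma'$ precedes $\sigma$ whenever $\sigma'\ne\sigma$ and $P_\sigma(\sigma')\ne0$.

Indeed, $x$ satisfies the $l$-th constraint of MPOC$(\sigma',t)$ if and only if

$$|G_l(x)H_l(x)|\le t\quad\text{or}\quad d_l(\sigma',x)\ge1.\tag{4}$$

Since $x$ is feasible for $\sigma$, it is feasible for $\sigma'$ by (3). Thus, $x^*(\sigma')\preceq x$. If these points differ, the claim follows. If they agree, then $d^*(\sigma')\ge d^*(\sigma)$ by (3). The two vectors differ because $d(\cdot,x)$ is injective, so $d^*(\sigma')$ has the larger sum. The claim follows again.

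The matrix $(P_\sigma(\sigma'))_{\sigma,\sigma'\in\Omega}$ is therefore triangular with nonzero diagonal, and the $P_\sigma$ are linearly independent. If $d^*(\sigma)\in D$, then $P_\sigma$ lies in the span of the $|D|$ monomials whose exponent vectors belong to $D$. This proves (2).

For the last assertion, associate with each value $x$ of $x^*$ one orientation $\sigma^x$ with $x^*(\sigma^x)=x$ and the multilinear polynomial

$$R_x(u):=\prod_{l\,:\,|G_l(x)H_l(x)|>t}\bigl(u_l-\iota(s_l(x))\bigr).$$

By (4), $R_x(\sigma')\neq0$ holds exactly if $x$ is feasible for $\sigma'$. Hence $R_x(\sigma^x)\ne0$, and $R_x(\sigma^{x'})\ne0$ implies $x'\preceq x$. So the $R_x$ are linearly independent in a space of dimension $2^q$. ∎

**Corollary 3.2.** *Let $\varepsilon>0$. Each of the following statements holds for all but at most $e^{-2\varepsilon^2q}\,4^q$ orientations in $\Omega$.*

1. *For $t=0$, the minimizer $x^*(\sigma)$ belongs to at least $2^{(1/4-\varepsilon)q}$ branches. A uniformly random branch thus contains it with probability at least $2^{-(3/4+\varepsilon)q}$.*
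2. *For fixed $t>0$, the minimizer $x^*(\sigma)$ of the relaxation violates at most $(1/4+\varepsilon)q$ of the original or-constraints.*

*Proof.* If $d_l^*=3$, both inequalities of the $l$-th or-constraint hold. If that constraint is violated, then $d_l^*=0$. The vectors with fewer than $(1/4-\varepsilon)q$ entries equal to $3$ form a down-set. So do the vectors with more than $(1/4+\varepsilon)q$ zero entries. Apply (2) and Hoeffding's inequality. ∎

**Example 3.3.** On $Y=\mathbb R^q\times\mathbb R^q$, let $G(a,b)=a$, $H(a,b)=b$, and

$$f(a,b)=\sum_{l\in\mathcal Q}\bigl((a_l-1)^2+(b_l-2)^2\bigr).$$

These data are regular, and all signs $s_i(x^I)$ are positive. For $t=0$, the $l$-th pair of $x^*(\sigma)$ equals $(0,2)$ if $\sigma_l=(+,+)$ and $(1,2)$ otherwise. Hence $x^*$ takes $2^q$ values, and $d_l^*(\sigma)=\delta(\sigma_l)$. Equality holds in (2) for all down-sets simultaneously, and the constant $1/4$ in Corollary 3.2(1) is optimal.

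### 3.2 Regular data

For regular data, it pays to omit constraints. Consider the following *trial*. Independently for each $l$, impose the first inequality, the second inequality, or neither, each with probability $1/3$. Minimize $f$ on $Y$ subject to the imposed inequalities, and discard the solution if it violates an or-constraint.

**Theorem 3.4.** *Let the data be regular and $\varepsilon>0$. For all but a fraction $e^{-\varepsilon^2q}$ of the orientations, one trial returns a global minimizer of* MPOC$(\sigma)$ *with probability at least*

$$e^{-\varepsilon q}\,(27/4)^{-q/4}.$$

*Since $(27/4)^{1/4}<1.612$, the best outcome of $\lceil1.62^q\rceil$ independent trials is globally optimal with probability tending to one as $q\to\infty$, uniformly in the data.*

*Proof.* By Lemma 2.3, we have $x^*(\sigma)=x^I$, where $B(I)=\varnothing$ and (1) holds. Suppose that the trial imposes all inequalities indexed by $I$ and none that is violated at $x^I$. Then $x^I$ is a KKT point of the sampled convex program and hence its unique solution.

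This event has probability $\prod_l\omega(d_l^*(\sigma))$, where

$$\omega(0)=\tfrac13,\qquad\omega(1)=\omega(2)=\tfrac23,\qquad\omega(3)=1.$$

As $\omega$ is nondecreasing, the vectors $d$ with

$$\sum_l\log\omega(d_l)<-\tfrac q4\log\tfrac{27}4-\varepsilon q$$

form a down-set. For uniform $d$, the summands are independent, lie in $[-\log3,0]$, and have mean $-\frac14\log\frac{27}4$. By Hoeffding's inequality, the down-set has density at most $e^{-2\varepsilon^2q/(\log3)^2}\le e^{-\varepsilon^2q}$. Now apply Theorem 3.1. For the last assertion, choose $\varepsilon$ with $1.612\,e^\varepsilon<1.62$. ∎

## 4 Mean numbers of minimizers and stationary points

In this section, the data are regular.

### 4.1 The or-constrained program

Let $N_{\rm loc}(\sigma)$ and $N_{\rm W}(\sigma)$ be the numbers of local minimizers and of W-stationary points of MPOC$(\sigma)$.

**Theorem 4.1.** *The mean number of W-stationary points with exactly $k$ biactive indices is $\binom qk5^{q-k}4^{-q}$. In particular,*

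$$\mathbb EN_{\rm loc}=(5/4)^q,\qquad\mathbb EN_{\rm W}=(3/2)^q.$$

*Proof.* For fixed $I$, the vector $d(\sigma,x^I)$ is uniformly distributed. Hence (1) has probability $(1/4)^{|T(I)|}(3/4)^{q-|T(I)|}$. Multiply by $\zeta^{|B(I)|}$ and sum over $I$. For each $l$, the set $I$ contains no partner, one of the two, or both. The sum therefore equals

$$\left(\frac34+2\cdot\frac14+\frac\zeta4\right)^q=\left(\frac{5+\zeta}4\right)^q.$$

Lemma 2.3 and a comparison of coefficients finish the proof. ∎

By Mehlitz (2019, Propositions 3.2 and 3.5), the KKT points of the Kanzow–Schwartz reformulation are the S-stationary points, and those of the Fischer–Burmeister reformulation are the W-stationary points. So the choice of the NCP-function changes the mean number of KKT points by the factor $(6/5)^q$.

### 4.2 The switching- and complementarity-constrained surrogates

Mehlitz (2019, Section 4) introduces slack variables $y,z\in\mathbb R^q$ and replaces the $l$-th or-constraint by either

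$$y_l,z_l\le0,\qquad(\sigma_{l1}G_l(x)-y_l)(\sigma_{l2}H_l(x)-z_l)=0\tag{SC}$$

or

$$\sigma_{l1}G_l(x)\le y_l,\qquad\sigma_{l2}H_l(x)\le z_l,\qquad0\le y_l\perp z_l\ge0.\tag{CC}$$

Let $x(\sigma,\tau)$ be the minimizer of $f$ on the branch $X(\sigma,\tau)$.

**Lemma 4.2.** *For either surrogate, the $x$-components of the local minimizers are exactly the points $x(\sigma,\tau)$ with $\tau\in\{1,2\}^q$.*

*Proof.* Requiring the $\tau_l$-th factor of the $l$-th product to vanish for every $l$ defines a convex piece of the surrogate's feasible set. In (CC), the product is $y_lz_l$. The pieces cover the feasible set, and the piece for $\tau$ projects onto $X(\sigma,\tau)$. By convexity, a local minimizer minimizes $f$ on each piece containing it. This proves one inclusion.

Conversely, lift $x(\sigma,\tau)$ to its piece so that all unselected factors are nonzero. This is achieved by making the unselected slacks sufficiently negative in (SC) or sufficiently positive in (CC). All nearby feasible points then lie in the same piece, so the lifted point is a local minimizer. ∎

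Let $N_{\rm sur}(\sigma)$ be the number of distinct points $x(\sigma,\tau)$. They include all local minimizers of MPOC$(\sigma)$.

**Theorem 4.3.** *We have $\mathbb EN_{\rm sur}=(7/4)^q$. For every $\varepsilon>0$,*

$$\mathbb P\left(N_{\rm sur}\ge\tfrac12\,2^{(3/4-\varepsilon)q}\right)\ge1-2e^{-2\varepsilon^2q}.\tag{5}$$

*Consequently, $N_{\rm loc}/N_{\rm sur}\le2\,(3/4)^q$ holds outside an exponentially small fraction of the orientations, uniformly in the data.*

*Proof.* By the KKT conditions and regularity, $x(\sigma,\tau)$ is one of the points $x^I$. Moreover, $x(\sigma,\tau)=x^I$ holds if and only if

$$I\subset\mathcal J_\tau,\qquad\sigma_is_i(x^I)=1\ \ (i\in I),\qquad\sigma_is_i(x^I)=-1\ \ (i\in\mathcal J_\tau\setminus I).\tag{6}$$

For fixed $\tau$, the set $I$ is therefore a uniformly random subset of $\mathcal J_\tau$, independent of the signs outside $\mathcal J_\tau$.

Call $l$ *free* if $l\notin T(I)$ and $d_l(\sigma,x^I)=3$. Given $I$, each $l\notin T(I)$ is free with probability $1/2$, independently. So the number $K(\sigma,\tau)$ of free indices is binomially distributed with parameters $q$ and $1/4$. By (6), a branch $\tau'$ has the same minimizer exactly if it differs from $\tau$ only at free indices. Hence

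$$N_{\rm sur}(\sigma)=\sum_\tau2^{-K(\sigma,\tau)},\qquad\mathbb EN_{\rm sur}=2^q(7/8)^q=(7/4)^q.$$

The fraction of branches with $K>(1/4+\varepsilon)q$ has mean at most $e^{-2\varepsilon^2q}$. By Markov's inequality, it exceeds $1/2$ with probability at most $2e^{-2\varepsilon^2q}$. Summing over the remaining branches gives (5).

Finally, choose $\varepsilon>0$ with $2^{3/4-\varepsilon}=1.68$. Theorem 4.1 yields $\mathbb P(N_{\rm loc}>1.255^q)\le(1.25/1.255)^q$, and $1.255/1.68<3/4$. ∎

In Example 3.3, $\log_2N_{\rm sur}$ is the number of indices with $\sigma_l\ne(-,-)$. The constant $3/4$ in (5) is thus optimal.

The proof also gives an exact method. Solve an unmarked branch, mark all branches which differ from it only at free indices, and repeat. This finds all local minimizers with $(7/4)^q$ convex subproblems on average.

## 5 Programs with few stationary points

In Example 3.3, $N_{\rm loc}$ and $N_{\rm W}$ are exponentially large for almost all orientations. Theorems 4.1 and 4.3 might suggest that this is always so. We now show that only much weaker bounds hold in general.

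### 5.1 Lower bounds

**Theorem 5.1.** *For regular data and $1\le k\le q$, we have*

$$\mathbb P(N_{\rm W}=1)\le\frac12+\frac1{2q+2},\qquad\mathbb P\left(N_{\rm W}>\frac{1}{2\cdot4^k}\binom qk\right)\ge\frac1{2\cdot4^k}.$$

*Proof.* For $B\subset\mathcal Q$, let $y_B(\sigma)$ be the $\preceq$-least point of

$$Y_B:=\{x\in Y\mid G_l(x)=H_l(x)=0\ \ (l\in B)\}$$

which satisfies the or-constraints outside $B$. It does not depend on $(\sigma_l)_{l\in B}$.

The data obtained by replacing $Y$ with $Y_B$ and $\mathcal Q$ with $\mathcal Q\setminus B$ are again regular. Lemma 2.3 for these data gives $y_B(\sigma)=x^I$, where $B(I)=B$ and (1) holds outside $B$. By the same lemma for the original data, $y_B(\sigma)$ is W-stationary for MPOC$(\sigma)$ exactly if

$$\sigma_l=s_l(y_B(\sigma))\qquad(l\in B).$$

Let $\xi_B$ be the indicator of this event, so that $\mathbb E\xi_B=4^{-|B|}$. Points with different biactive sets are different, and $\xi_\varnothing=1$. Thus,

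$$N_{\rm W}\ge1+\sum_{|B|=k}\xi_B.$$

A variable with values in $[0,1]$ and mean $m$ is at least $m/2$ with probability at least $m/2$. Applied to the average of these $\xi_B$, this proves the second estimate.

For the first estimate, write $\xi_l:=\xi_{\{l\}}$. We claim that

$$\mathbb E\,\xi_j\xi_l\le1/8\qquad(j\ne l).\tag{7}$$

Fix all signs outside the pairs $j$ and $l$. Then $\xi_j\xi_l=1$ means

$$\sigma_l=\alpha(\sigma_j),\qquad\sigma_j=\beta(\sigma_l),\tag{8}$$

where $\alpha(\sigma_j):=s_l(y_{\{l\}}(\sigma))$ and $\beta(\sigma_l):=s_j(y_{\{j\}}(\sigma))$.

Let $y$ be the $\preceq$-least point of $Y_{\{l\}}$ which satisfies the or-constraints outside $\{j,l\}$. It satisfies the $j$-th or-constraint for at least three values of $\sigma_j$, and for these we have $y_{\{l\}}(\sigma)=y$. So $\alpha$ takes at most two values. Since $\sigma_l$ determines $\sigma_j$ in (8), at most two of the sixteen pairs $(\sigma_j,\sigma_l)$ solve (8). This proves (7).

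For $\Xi:=\sum_l\xi_l$, the Cauchy–Schwarz inequality now gives

$$\mathbb P(N_{\rm W}>1)\ge\mathbb P(\Xi>0)\ge\frac{(\mathbb E\Xi)^2}{\mathbb E\Xi^2}\ge\frac{q^2/16}{q/4+q(q-1)/8}=\frac q{2q+2}.\qquad∎$$

### 5.2 Sharpness

We identify subsets of $\mathcal Q$ with vertices of the $q$-dimensional cube. For disjoint $A,C\subset\mathcal Q$, the *face* $(A,C)$ consists of the sets $Z$ with $A\subset Z\subset A\cup C$ and has dimension $|C|$. Put

$$Z(\sigma):=\{l\in\mathcal Q\mid\sigma_l=(+,+)\}.$$

This set contains each index independently with probability $1/4$.

On $Y=\mathbb R^q\times\mathbb R^q$, let $G(a,b)=a$, $H(a,b)=b$, and

$$f(a,b):=\tfrac12\sum_{l\in\mathcal Q}\bigl((a_l-b_l)^2+(b_l-2)^2\bigr)-\varepsilon\psi(a,b),\tag{9}$$

where $\psi$ is smooth with bounded Hessian. For a face $(A,C)$, let $p(A,C)$ be the point whose $l$-th pair is $(0,1)$ for $l\in A$, $(0,0)$ for $l\in C$, and $(2,2)$ otherwise.

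**Lemma 5.2.** *Assume that $\partial_{a_l}\psi(p(A,C))\ne0$ for every face $(A,C)$ and every $l\in C$. Select from each face the vertex*

$$v(A,C):=A\cup\{l\in C\mid\partial_{a_l}\psi(p(A,C))>0\}.$$

*For sufficiently small $\varepsilon>0$, the data* (9) *are regular and have the following property. If every face with $v(A,C)=Z(\sigma)$ has dimension at most $k$, then $1\le N_{\rm W}(\sigma)\le(2q+1)^k$.*

*Moreover, every selection of one vertex from each face arises from some $\psi$.*

*Proof.* For small $\varepsilon$, the function $f$ is uniformly strongly convex. The points $x^I$ and the multipliers $\mu_i^I=-\partial_if(x^I)$ then depend continuously on $\varepsilon$ by the implicit function theorem. At $\varepsilon=0$, the pairs decouple, and we obtain the following values.

| Equations imposed on pair $l$ | $(a_l,b_l)$ | Multipliers |
|---|---|---|
| none | $(2,2)$ | none |
| $a_l=0$ | $(0,1)$ | $\mu_{l1}=1$ |
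| $b_l=0$ | $(0,0)$ | $\mu_{l2}=2$ |
| $a_l=b_l=0$ | $(0,0)$ | $\mu_{l1}=0,\ \mu_{l2}=2$ |

Given $I$, let $A$ collect the indices of the second row and $C$ those of the last two rows. Then $x^I\to p(A,C)$ as $\varepsilon\to0$, and each face arises from $2^{|C|}$ sets $I$.

The positive entries of the table stay positive for small $\varepsilon$. It remains to determine $a_l$ in the third row and $\mu_{l1}$ in the fourth. For $l\in C$, we have $b_l=0$ and hence $\partial_{a_l}f=a_l-\varepsilon\partial_{a_l}\psi$. So both quantities equal $\varepsilon\partial_{a_l}\psi(x^I)$. Thus, for small $\varepsilon>0$, the data are regular, and

$$s_l(x^I)=\begin{cases}(+,+)&l\notin C,\\ \bigl(\operatorname{sgn}\partial_{a_l}\psi(p(A,C)),\,+\bigr)&l\in C.\end{cases}$$

If $x^I$ is W-stationary, then (1) says that $\sigma_l=s_l(x^I)$ holds exactly for $l\in A\cup C$. This forces $Z(\sigma)=v(A,C)$. A face containing $Z(\sigma)$ is determined by $C$, so

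$$N_{\rm W}(\sigma)\le\sum_{j\le k}\binom qj2^j\le(2q+1)^k.$$

The global minimizer gives $N_{\rm W}\ge1$.

Finally, the points $p(A,C)$ are distinct. Hence the gradients of a smooth, compactly supported function $\psi$ can be prescribed arbitrarily at these points. ∎

We now select the vertices so that the stationary points concentrate on few orientations. The idea of concentrating a fixed total on few outcomes, for instance by parity, is familiar from voting and hat-guessing puzzles, see Aspnes et al. (1994).

We also need a result of Ellis, Ivan, and Leader (2024). Let $\gamma(q,r)$ be the least density of a vertex set which meets every $r$-dimensional face of the $q$-dimensional cube. Then there is an absolute constant $\theta<1$ with

$$\lim_{q\to\infty}\gamma(q,r)\le\theta^r\qquad(r\ge1).$$

Restriction to two opposite facets shows that $\gamma(q,r)$ is nondecreasing in $q$. Thus, $\gamma(q,r)\le\theta^r$ holds for all $q\ge r$.

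**Theorem 5.3.** *For every $q$, each of the following properties is attained by some regular data of the form* (9).

1. $\mathbb P(N_{\rm W}=1)\ge\frac12+2^{-q-1}$.
2. $\mathbb P\bigl(N_{\rm W}>(2q+1)^k\bigr)\le\theta^{k+1}/(1-\theta)$ *for all integers $k\ge0$.*
3. *The objective is quadratic, and $\mathbb E\log N_{\rm W}\le(\sqrt q+1)\log(2q+1)$.*

*Proof.* 1. From each face of positive dimension, select a vertex of odd cardinality. If $|Z(\sigma)|$ is even, Lemma 5.2 applies with $k=0$. This event has probability $\frac12\bigl(1+(\frac34-\frac14)^q\bigr)$.

2. For $1\le r\le q$, take a vertex set $V_r$ of density at most $\theta^r$ which meets every $r$-dimensional face. Translating $V_r$ by symmetric difference with a fixed set preserves this property. The average of $\mathbb P(Z(\sigma)\in V_r)$ over all translates equals the density. We may therefore assume $\mathbb P(Z(\sigma)\in V_r)\le\theta^r$.

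Select from each $r$-dimensional face a vertex in $V_r$. Lemma 5.2 gives $N_{\rm W}\le(2q+1)^k$ unless $Z(\sigma)\in\bigcup_{r>k}V_r$. The latter event has probability at most $\sum_{r>k}\theta^r$.

3. Put $\bar a:=\sum_la_l$, $\bar b:=\sum_lb_l$, and

$$\psi(a,b):=\bar a\,(4\bar b-3\bar a+2q-1).$$

At $p(A,C)$, we have $\bar a=2(q-|A|-|C|)$ and $\bar b=\bar a+|A|$. Hence

$$\partial_{a_l}\psi(p(A,C))=8|A|+4|C|-2q-1,$$

which is odd and therefore nonzero. Suppose that $v(A,C)=Z$. If the derivative is positive, then $Z=A\cup C$ and $8|Z|-2q-1>4|C|$. If it is negative, then $Z=A$ and $8|Z|-2q-1<-4|C|$. In both cases,

$$|C|\le2\,\bigl||Z|-q/4\bigr|+1/4.$$

The variable $|Z(\sigma)|$ has mean $q/4$ and variance $3q/16$. So the right-hand side has mean at most $\sqrt{3q}/2+1/4\le\sqrt q+1$, and Lemma 5.2 gives the claim. ∎

Part 1 matches the first bound of Theorem 5.1 up to $O(1/q)$. Part 2 shows that the exponential decay in $k$ of the second bound cannot be avoided. Since $1\le N_{\rm loc}\le N_{\rm W}$, all three statements also hold for local minimizers, although their mean number is $(5/4)^q$ in each case.

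## 6 Concluding remarks

Under random orientations, the uncoupled program of Example 3.3 is the worst case for the sign pattern of the global minimizer. This is why exponentially fewer than $2^q$ subproblems suffice to find that minimizer. The number of branches does not predict the number of local minimizers: even with $2^q$ nonempty convex branches and linearly independent constraints, half of all orientations can have a single stationary point. The slack reformulations, on the other hand, almost always have at least about $2^{3q/4}$ locally optimal $x$-components, nearly all of them artificial.

Our statements concern averages or fractions of orientations and make no claim about a prescribed one. The sampling method of Theorem 3.4 gives no certificate of optimality, and we do not claim that its exponent is optimal among all algorithms. We also leave open whether the upper bound $1/2+o(1)$ holds for uniqueness of the local minimizer, and whether parts 1 and 2 of Theorem 5.3 can be attained by quadratic objectives.
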